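# MAXIMIN SPARSE PRIORS EXIST AT EVERY SPARSITY LEVEL IF AND ONLY IF THE DIMENSION IS AT MOST FOUR

Claude

*Autonomous unpublished manuscript*

We determine when maximin sparse priors exist for a $d$-dimensional normal mean under the loss $|a-\theta|^p$, for every $d\ge1$ and every $p\in[1,+\infty)$. Existence at all sparsity levels was known for $d=1$. We prove that it persists up to $d=4$ and fails from $d=5$ on. In the latter case there is a critical level $\varepsilon_c\in(0,1)$: a maximin prior exists if and only if the mass prescribed at the origin is at least $\varepsilon_c$. This transition occurs for a large class of convex losses and contamination classes. At the critical level, maximin sparse priors have finite moments exactly of the orders below $d-4$. Under quadratic loss, $1-\varepsilon_c=(2/e)^{d/2+o(d)}$, so that existence in high dimension requires exponentially rare signals.

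## 1 Introduction

A statistical game over a non-compact parameter space can have a value even though Nature has no optimal strategy, because nearly optimal priors may send mass to infinity. We study this phenomenon when the Statistician observes $X\sim N(\theta,I_d)$, suffers the loss $\ell(a-\theta)$, and faces a prior in the class
$$\Gamma(\varepsilon):=\{\varepsilon\pi_0+(1-\varepsilon)\nu:\nu\in\mathcal M_1(\mathbb R^d)\},\qquad\varepsilon\in(0,1],$$
of Hodges and Lehmann (1952). Here $\pi_0$ is a fixed probability measure. A maximin prior is a maximizer of the Bayes risk over $\Gamma(\varepsilon)$. The Dirac measure $\pi_0=\mathfrak d_0$ gives the sparse priors, whose multivariate version is the model for block sparsity – see Donoho, Johnstone, and Montanari (2013). By $L^p$ loss we mean $\ell(z)=|z|^p$ with $|\cdot|$ the Euclidean norm. Notations are gathered in Appendix A.

For $d=1$, maximin sparse priors exist for every $\varepsilon>0$. This is due to Bickel and Collins (1983) for $p=2$ and to Delatte (2026, Corollary 4.14) for all $p\in[1,+\infty)$. Both proofs let Nature use subprobability measures and observe that unused mass would produce a proper Bayes rule that is minimax. This is impossible because $X$ is the only minimax rule. The last step is lost for $d\ge3$ by Stein (1956).

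Our main result, Proposition 4.1 with Corollary 4.2, settles the question in all dimensions. For sparse priors and every $L^p$ loss,
$$\{\varepsilon\in(0,1]:\text{a maximin prior over }\Gamma(\varepsilon)\text{ exists}\}=\begin{cases}(0,1]&\text{if }d\le4,\\ [\varepsilon_c,1]\ \text{ with }0<\varepsilon_c<1&\text{if }d\ge5.\end{cases}$$
For $d\le2$ and $d\ge5$, the result covers all even convex losses of power growth and non-symmetric base priors $\pi_0$. We also find the tails of the critical priors and, for $p=2$, the exponential rate at which $\varepsilon_c$ tends to one.

Dimension five is familiar under quadratic loss. Strawderman (1971) constructed proper Bayes minimax rules for $d\ge5$, and Strawderman (1972) excluded spherically symmetric ones for $d=3,4$. Later constructions include Fourdrinier, Strawderman, and Wells (1998) and Bhagwat, Strawderman, and George (2026). For $p=2$, our existence statement could be assembled from these classical results and the argument above. Non-existence does not follow from them, even for $p=2$. It requires that a minimax rule with the *smallest risk at the origin* be proper Bayes, and no formula for such a rule is available.

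Section 2 reduces the problem to the mass of the solutions of a relaxed game. Section 3 contains the two estimates on which the paper rests. Proposition 3.3 bounds the moments of these solutions from above, uniformly in the mass available to Nature. Proposition 3.6 bounds their tails from below, with enough precision to decide the borderline case $d=4$. Neither can use the Fisher information identities of Brown (1971) and Stein (1981), which are specific to $p=2$. For $p>2$ there is a further obstacle: Barnes, Dytso, Liu, and Poor (2024) showed that a prior can oscillate at certain frequencies without changing its Bayes rule. We control these oscillations with a test prior that oscillates in the same way. Section 4 draws the consequences for maximin priors.

## 2 From a relaxed game to an interval of existence

The following condition is in force throughout. It holds for the $p$-th power of any norm.

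(**L**) The function $\ell:\mathbb R^d\to[0,+\infty)$ is convex and even, and $C^{-1}|z|^p-C\le\ell(z)\le C(1+|z|)^p$ for some $p\ge1$ and $C>0$.

### 2.1 Relaxing the mass constraint

Let $Z\sim N(0,I_d)$, with density $\phi$, and let $m:=\mathbb E\ell(Z)$. For a finite measure $\pi$, put
$$L(x,a):=\int\ell(a-\theta)\phi(x-\theta)\,d\pi(\theta),\qquad b(x):=\min_aL(x,a),\qquad j(x):=L(x,x)-b(x).$$
A rule $\delta$ is Bayes for $\pi$ exactly when $L(x,\delta(x))=b(x)$ a.e. The Bayes risk is $B(\pi)=\int b$, and the gain over the rule $X$ is
$$J(\pi):=m\|\pi\|-B(\pi)=\int j(x)\,dx\ge0.$$
For $t\ge0$, let $F(t):=\inf\{J(\pi_0+\mu):\mu\ge0,\ \|\mu\|\le t\}$. A measure attaining this infimum is called *$t$-optimal*.

**Lemma 2.1.** *The function $J$ is convex and vaguely lower semi-continuous on sets of bounded mass, and $t$-optimal measures exist. For $t=(1-\varepsilon)/\varepsilon$,*
$$V(\varepsilon):=\sup_{\pi\in\Gamma(\varepsilon)}B(\pi)=m-\varepsilon F(t),$$
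*and the maximin priors are the measures $\varepsilon(\pi_0+\mu)$ where $\mu$ is $t$-optimal and $\|\mu\|=t$.*

*Proof.* The quantity $j(x)$ is a supremum of integrals against $\pi$ of functions in $C_0(\mathbb R^d)$. Hence $J$ is convex and positively homogeneous, and it is lower semi-continuous by Fatou's lemma. Vague compactness gives a $t$-optimal $\mu$.

For $\gamma_\sigma=N(0,\sigma^2I_d)$, symmetry and convexity give $B(\gamma_\sigma)=\mathbb E\ell(\sigma Z/\sqrt{1+\sigma^2})\to m$ as $\sigma\to\infty$. So $m$ is the minimax risk and $J(\gamma_\sigma)\to0$. By subadditivity, adding $(t-\|\mu\|)\gamma_\sigma$ to $\mu$ shows that $F(t)$ is also the infimum over measures of mass exactly $t$. For these, $B(\varepsilon(\pi_0+\mu))=m-\varepsilon J(\pi_0+\mu)$. □

*Reference.* The relaxation goes back to Huber (1964) and Bickel and Collins (1983). On subprobability measures, $m-J$ is the extension $G_p$ of Delatte (2026).

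### 2.2 Saddle points of the relaxed game

We use the minimax theorem of Le Cam (1955), in the form of Proposition 2.3 in Delatte (2026). Consider a dominated experiment with separable $L^1$ space, a compact metric action space, a non-negative loss that is lower semi-continuous in the action, and a convex set of priors. Then some randomized rule has worst-case average risk equal to the supremum of the Bayes risks. We apply this with action space $\mathbb R^d\cup\{\infty\}$ and infinite loss at $\infty$. By (**L**) and Jensen's inequality, the rule can be taken non-randomized and finite.

**Lemma 2.2.** *Let $t>0$ and let $\mu$ be $t$-optimal. There are a Bayes rule $\delta$ for $\pi_0+\mu$ and $\lambda\in[0,m/t]$ such that $r(\delta,\cdot)\le m+\lambda$ everywhere, with equality $\mu$-a.e. If $\|\mu\|<t$, then $\lambda=0$ and $\mu$ is $t'$-optimal for every $t'\ge\|\mu\|$.*

*Proof.* Let $\delta$ be the rule given by the minimax theorem for $\Gamma(\varepsilon)$ with $\varepsilon=1/(1+t)$. Write $\sup_\theta r(\delta,\theta)=m+\lambda$, where $\lambda\ge0$. By Lemma 2.1, $B(\delta,\pi_0)-m+t\lambda=-F(t)$, and so $t\lambda\le m$. Moreover,
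$$-F(t)=-J(\pi_0+\mu)\le\int(r(\delta,\cdot)-m)\,d(\pi_0+\mu)\le B(\delta,\pi_0)-m+\lambda\|\mu\|\le-F(t).$$
The three equalities say that $\delta$ is Bayes, that its risk equals $m+\lambda$ $\mu$-a.e., and that $\lambda(t-\|\mu\|)=0$. If $\lambda=0$, every finite $\mu'\ge0$ satisfies $J(\pi_0+\mu')\ge\int(m-r(\delta,\cdot))\,d(\pi_0+\mu')\ge m-B(\delta,\pi_0)=F(t)$. □

Let $\mathcal T$ be the set of $t\ge0$ for which some $t$-optimal measure has mass $t$. A maximin prior over $\Gamma(\varepsilon)$ exists if and only if $(1-\varepsilon)/\varepsilon\in\mathcal T$.

**Proposition 2.3.** *The set $\mathcal T$ is an interval containing $0$, and it contains the mass of every $t$-optimal measure.*

*Proof.* A $t$-optimal $\mu$ is also $\|\mu\|$-optimal, which gives the second claim. Let $0<s<t\in\mathcal T$ and let $\mu$ be $s$-optimal. If $\|\mu\|<s$, then $\mu$ is $t$-optimal by Lemma 2.2. A convex combination of $\mu$ and a $t$-optimal measure of mass $t$ is then $t$-optimal and has mass $s$. □

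## 3 Tails of priors with nearly minimax Bayes rules

Write rules as $\delta(x)=x+g(x)$ and let $\Psi(v):=\mathbb E\ell(Z+v)-m$. This function is smooth, even, and convex, with Hessian
$$M:=\nabla^2\Psi(0)=\mathbb E[\nabla\ell(Z)Z^\top]=\mathbb E[(ZZ^\top-I_d)\ell(Z)].$$
The matrix $M$ is positive definite, because the derivative of $\ell$ along any line is non-decreasing and non-constant. From (**L**) we obtain
$$|\ell(z+v)-\ell(z)|\le C(1+|z|)^p(|v|+|v|^p),\qquad|v|+|v|^p\le C\big(\Psi(v)^{1/2}+\Psi(v)\big).\tag{3.1}$$
The kernel $\mathcal K:=\phi\nabla\ell$ has integral zero and a smooth Fourier transform. Therefore
$$\widehat{\mathcal K}(\xi)=\mathcal N(\xi)\xi\quad\text{for a smooth matrix function }\mathcal N\text{ with }\mathcal N(0)=-iM.\tag{3.2}$$

### 3.1 An energy inequality

The next lemma is a quantitative form of the method of Blyth (1951).

**Lemma 3.1.** *There are $\kappa_0,C>0$ with the following property. If $f>0$ is integrable and $|f(x-z)-f(x)|\le\kappa(x)f(x)e^{3|z|}$ with $\kappa(x)\le\kappa_0$, then every rule satisfies*
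$$\int f\,\Psi(g)\le2\int f\,(r(\delta,\cdot)-m)+C\int f\kappa^2.$$

*Proof.* By (3.1), for $\kappa_0$ small and all $x,v$,
$$\mathbb E\big[f(x-Z)(\ell(Z+v)-\ell(Z))\big]\ge f(x)\big[\Psi(v)-C\kappa(x)(\Psi(v)^{1/2}+\Psi(v))\big]\ge f(x)\big[\tfrac12\Psi(v)-C\kappa(x)^2\big].$$
Take $v=g(x)$ and integrate in $x$. □

**Corollary 3.2.** *If $d\le2$, no non-zero finite measure has a minimax Bayes rule.*

*Proof.* Let $r(\delta,\cdot)\le m$. For small $\eta$ and large $N$, the function $f(x)=(1+|x|)^{-\eta}e^{-|x|/N}$ satisfies the hypothesis with $\kappa(x)=\eta/(1+|x|)+1/N$, and $\int f\kappa^2\le C(\eta+N^{-\eta})$. Letting $N\to\infty$ and then $\eta\to0$ gives $g=0$ a.e. If this rule is Bayes for $\pi$, the first-order condition reads $\mathcal K*\pi=0$ a.e. By (3.2), $\hat\pi$ then vanishes near the origin, so $\pi=0$. □

### 3.2 Upper bounds under convex losses

**Proposition 3.3 (Moment Bound).** *Let $d\ge5$ and $2<k<d-2$. There are $\lambda_0,C>0$, depending only on $\ell,d,k$, with the following property. Suppose the finite measure $\pi=\pi_0+\mu$ has a Bayes rule $\delta$ with $r(\delta,\cdot)\le m+\lambda_0$ everywhere and $r(\delta,\cdot)\ge m$ $\mu$-a.e. Then*
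$$\int(1+|\theta|)^{k-2}\,d\pi\le C\int(1+|\theta|)^k\,d\pi_0.$$

*Proof.* We compute a weighted integral of $j$ and compare it with the gain of a shrinkage rule. For $R,N\ge1$, define
$$\langle x\rangle:=(R^2+x^\top M^{-1}x)^{1/2},\qquad w:=\frac{\langle x\rangle^k}{1+\langle x\rangle^k/N},\qquad\omega:=\frac w{\langle x\rangle^2}.$$
Constants below do not depend on $R,N,\pi$, or on the parameter $\rho$ introduced next. The symbol $o(1)$ refers to $R\to\infty$, with the same uniformity. We have $|\nabla^iw|\le Cw/\langle x\rangle^i$ for $i\le3$. A shift of the argument by $z$ changes $w$ and $\langle x\rangle$ by at most a factor $C(1+|z|)^k$. These two facts control all Taylor remainders.

Let $G:=|g|+|g|^p$ and $\bar G:=G*e^{-|\cdot|}$. Let $U_\rho$ be the density proportional to $e^{-|x|/\rho}$, with $\rho$ large, and take $\lambda_0=\rho^{-2}$. Lemma 3.1 for the translates of $U_\rho$, together with (3.1), gives $U_\rho*G\le C/\rho$. The same argument at one fixed scale bounds $\bar G$. Thus
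$$\bar G\le C,\qquad U_\rho*\bar G\le C/\rho.\tag{3.3}$$
By (3.1), for every polynomial $P$,
$$\mathbb E\big|P(|Z|)\{\ell(Z+g(\theta+Z))-\ell(Z)\}\big|\le C_P\,\bar G(\theta).\tag{3.4}$$
Put $I:=\int\omega\,d\pi$, $I_1:=\int w\,(m-r(\delta,\cdot))\,d\pi$, and $I_2:=\int\omega\bar G\,d\pi$. All three are finite, and $I_2\le CI$.

*Step 1: an identity for $\int wj$.* Write $z=x-\theta$ and $dQ:=\ell(\delta(x)-\theta)\phi(z)\,dx\,d\pi(\theta)$. The marginals of $Q$ are $b(x)\,dx$ and $r(\delta,\theta)\,d\pi(\theta)$. The minimizers of $L(x,\cdot)$ are locally bounded in $x$, so $b$ is locally Lipschitz. Since $b\le L(\cdot,\delta(x))$ with equality at $x$, for a.e. $x$ we have
$$\nabla b(x)=-\int z\,\ell(\delta(x)-\theta)\phi(z)\,d\pi(\theta).\tag{3.5}$$
Both $b$ and $\nabla b$ are integrable by (3.3) and (3.4). Integration by parts gives $\int z\cdot\nabla w(x)\,dQ=\int\Delta w(x)\,dQ$. Expanding $w(\theta)$ around $x$ therefore yields
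$$\int w\,r(\delta,\cdot)\,d\pi=\int wb+\int\big\{\tfrac12z^\top\nabla^2w(\theta)z-\Delta w(\theta)\big\}\,dQ+O(I/R).$$
By (3.4), we may replace $Q$ in the last integral by $dQ_0:=\ell(z)\phi(z)\,dx\,d\pi(\theta)$ at a cost $O(I_2)$. As $\ell$ is even,
$$\int w(x)L(x,x)\,dx=m\int w\,d\pi+\int\tfrac12z^\top\nabla^2w(\theta)z\,dQ_0+O(I/R).$$
Combining the two displays,
$$\int wj=I_1+\int\operatorname{tr}(M\nabla^2w)\,d\pi+O(I_2+I/R).\tag{3.6}$$
In particular, $\int wj\le I_1+CI$.

*Step 2: a lower bound for $\int wj$.* Let $D(z,v):=\ell(z+v)-\ell(z)-v\cdot\nabla\ell(z)$. The subdifferential of a convex function is continuous at its points of differentiability. Hence
$$|D(z,v)-D(z,v')|\le\sigma_R(z)|v-v'|\qquad\text{for }|v|,|v'|\le C/R,\tag{3.7}$$
where $\sigma_R$ is polynomially bounded and tends to $0$ a.e. So $\mathbb E[P(|Z|)\sigma_R(Z)]=o(1)$ for every polynomial $P$.

Take $y:=(d-2)\nabla\log\langle x\rangle$ and $v:=-\nabla\log w-y$. Then $|\nabla^iv|\le C/\langle x\rangle^{1+i}$ for $i\le2$. Taylor's formula and (3.7) give, respectively,
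$$\mathbb E\big[(wv)(\theta+Z)\cdot\nabla\ell(Z)\big]=\operatorname{div}(wMv)(\theta)+o(1)\omega(\theta),$$
$$\mathbb E\big[w(\theta+Z)D(Z,v(\theta+Z))\big]=w(\theta)\Psi(v(\theta))+o(1)\omega(\theta).$$
Since $j(x)\ge L(x,x)-L(x,x+v(x))$ and $\Psi(v)=\frac12v^\top Mv+O(|v|^3)$,
$$\int wj\ge\int\big\{-\operatorname{div}(wMv)-\tfrac12w\,v^\top Mv\big\}\,d\pi-o(1)I.$$
With $|u|_M^2:=u^\top Mu$, the integrand equals
$$\operatorname{tr}(M\nabla^2w)+w\big\{\operatorname{div}(My)-\tfrac12|y|_M^2-\tfrac12|\nabla\log w|_M^2\big\}.$$
Here $\operatorname{div}(My)\ge(d-2)^2/\langle x\rangle^2$, $|y|_M\le(d-2)/\langle x\rangle$, and $|\nabla\log w|_M\le k/\langle x\rangle$. Comparison with (3.6) gives
$$\tfrac12\big((d-2)^2-k^2\big)I\le I_1+CI_2+o(1)I.\tag{3.8}$$

*Step 3: the term $I_2$ is small.* Fix an even band-limited probability density $\chi$ with $\hat\chi$ supported where $\mathcal N$ is invertible. By (3.2), $\nabla\chi$ is the convolution of a Schwartz matrix with $\mathcal K$. So $u:=\chi*(\omega\pi)$ satisfies
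$$\|\nabla u\|_1\le C\|\mathcal K*(\omega\pi)\|_1\le C\int\omega\,|\mathcal K*\pi|+CI/R.$$
Compare $b(x)$ with $L(x,x\pm e_i/R)$ for the coordinate vectors $e_i$. By (3.7), this gives $|\mathcal K*\pi|\le CRj+C(\sigma_R\phi)*\pi$ a.e. Since $R\omega\le w/R$, we get $\|\nabla u\|_1\le o(1)(I+\int wj)$.

Next, $\bar G(x)\le e^{|z|}\bar G(x-z)$ implies $\bar G\le C\bar G*\chi$. Using (3.3),
$$I_2\le C\int\bar Gu\le C\int(U_\rho*\bar G)u+C\|u-U_\rho*u\|_1\le CI/\rho+\rho\,o(1)\Big(I+\int wj\Big).$$
Insert this and $\int wj\le I_1+CI$ in (3.8). Fixing first $\rho$ and then $R$ large enough gives $I\le C\max(I_1,0)$. By hypothesis, $I_1\le m\int w\,d\pi_0$. We conclude by letting $N\to\infty$. □

*Reference.* Steps 1 and 2 are modeled on the pairing of a weighted energy identity with Hardy's inequality in decay estimates for elliptic equations – see, e.g., Agmon (1982). The envelope formula (3.5) takes the place of Tweedie's formula.

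### 3.3 Lower bounds under $L^p$ loss

In this subsection we work under the following condition.

(**S**) We have $d\ge3$ and $\ell(z)=|z|^p$, and $\pi\neq0$ is a finite spherically symmetric measure with a Bayes rule $\delta$ such that $r(\delta,\cdot)\le m$.

Constants may depend on $\pi$. The letters $x,s$ now denote radii, and $e$ denotes a unit vector.

**Lemma 3.4.** *Under (**S**), $\delta(xe)=(x+g(x))e$ for a scalar function $g$ such that $x+g(x)$ is non-negative and non-decreasing. For $R\ge1$,*
$$|g(R)|\le CR^{-1/3},\qquad\int_R^{2R}g^2\le C/R,\qquad\int_R^{2R}|g|\le C.\tag{3.9}$$
*Moreover, $\int e^{q|\theta|}\,d\pi=\infty$ for some $q$.*

*Proof.* The measure $\pi$ is not concentrated at $0$, since the rule $0$ has unbounded risk. It is therefore not carried by a line, and the posterior loss is strictly convex, even for $p=1$. So the Bayes rule is unique and equivariant, and we use its pointwise version. The right derivative of $a\mapsto L(xe,ae)$ is a positive multiple of
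$$\int\partial_a^+|ae-\theta|^p\;\exp\{-x(a-e\cdot\theta)-|\theta|^2/2\}\,d\pi(\theta).$$
The first factor has the sign of $a-e\cdot\theta$ when the latter is non-zero. The integral is thus non-increasing in $x$, and the minimizer $x+g(x)$ is non-decreasing. It vanishes at $x=0$.

Lemma 3.1 with $f=e^{-|\cdot|/R}$ gives $\int_{R/2}^{2R}\min(g^2,1)\le C/R$ for large $R$. By monotonicity of $x+g(x)$, this integral is at least $\min(|g(R)|,1)^3/3$. Together with the Cauchy–Schwarz inequality, this proves (3.9). In particular, $g$ is bounded.

If all exponential moments were finite, $\delta(\cdot+y)$ would be Bayes for the finite measure $e^{y\cdot\theta}d\pi(\theta)$, for every $y\in\mathbb R^d$. Its risk is everywhere at least $\mathbb E(|Z+y|-\|g\|_\infty)_+^p$, which exceeds $m$ for large $|y|$. This is impossible for a Bayes rule. □

Put $n:=d-1$, $c:=n/2$, and $\beta:=2(n-1)$. Let $U^2\sim\chi_n^2$, let $\phi_1$ be the $N(0,1)$ density, and define on $\mathbb R$
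$$\Lambda(y):=\mathbb E(y^2+U^2)^{p/2},\qquad K:=\Lambda'\phi_1,\qquad H:=\Lambda''\phi_1,\qquad W(y):=\int_y^\infty K.$$
Then $W>0$, $H\ge0$, $H=K'+yK$, and $h:=\int W=\int H$. Let $\mathcal Z$ be the set of real zeros of $\widehat W$. It is symmetric and finite by Lemma B.2, and $0\notin\mathcal Z$. Write $\mathcal Z_0:=\mathcal Z\cup\{0\}$ and $\kappa_\xi:=\widehat H(\xi)/h$.

In polar coordinates, with $de'$ the surface measure of the unit sphere,
$$r(\delta,se)=s^{-c}\int_0^\infty\mathsf k(x,s,g(x))\,x^c\,dx,\qquad\mathsf k(x,s,v):=(xs)^c\int|(x+v)e-se'|^p\phi(xe-se')\,de'.$$
Lemma B.1 shows that, for $x\ge2$, $s\ge1$, $|v|\le1$, and $y=x-s$,
$$\partial_v\mathsf k(x,s,v)=K(y)+\frac cxW(y)+vH(y)+O\big((v^2+x^{-2})e^{-y^2/4}\big).\tag{3.10}$$
Finally, let $\Pi$ be the image of $\pi$ under $|\cdot|$. Set $dA(s):=s^{-c}\mathbf 1_{\{s\ge1\}}\,d\Pi(s)$ and $w:=W*A$. This function is positive by the last claim of Lemma 3.4.

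**Lemma 3.5.** *Under (**S**), there are $\eta\in(0,1/3]$ and bounded $C^1$ functions $a_\xi=\overline{a_{-\xi}}$, $\xi\in\mathcal Z$, with the following properties as $x\to\infty$:*
$$a_\xi'(x)=O(x^{-1/3}),\qquad\inf_{u\in\mathbb R}\sum_{\xi\in\mathcal Z}a_\xi(x)e^{i\xi u}\ge-1-o(1),\tag{3.11}$$
$$(\log w)'=\frac cx+gS+O\big(|g|x^{-\eta}+g^2+x^{-2}\big),\qquad S(x):=1+\sum_{\xi\in\mathcal Z}\kappa_\xi a_\xi(x)e^{i\xi x}.\tag{3.12}$$

*Proof.* Let $\Phi(y):=e^{-y^2/4}$. The first-order condition for the Bayes rule and (3.10) give, for large $x$,
$$w'=\frac cxw+g\,(H*A)+O\big((g^2+x^{-2})\,\Phi*A+\Phi(x)\big).\tag{3.13}$$
The last term accounts for the mass of $\pi$ in the unit ball.

We first show that the error is small relative to $w$. Since $A([u,u+1])\le Cw(u)$, Lemma 3.4 provides $q\ge1$ such that $w(x)e^{qx}$ is unbounded as $x\to\infty$. Let $w^*(x):=\max_uw(u)e^{-q|x-u|}$. Then $\Phi*A\le Cw^*$ and $\Phi(x)\le Cx^{-2}w^*(x)$. As $g\to0$, (3.13) gives $|w'|\le w^*/2$ on some interval $[x_0,\infty)$.

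Pick $x_1>x_0$ with $w(x_1)e^{qx_1}>\sup_{u\le x_0}w(u)e^{qu}$. For $x\ge x_1$, the maximum defining $w^*(x)$ is attained at some $u>x_0$, and $w^*(u)=w(u)$ by the triangle inequality. If $u\ne x$, stationarity gives $|w'(u)|=qw(u)$, a contradiction. Thus $w^*=w$ on $[x_1,\infty)$, and
$$(\log w)'=\frac cx+g\,\frac{H*A}w+O(g^2+x^{-2})=O(x^{-1/3}).$$

Let $d\alpha:=(h/w)\mathbf 1_{[x_1,\infty)}\,dA$. This measure has bounded mass on unit intervals. For $|s-x|\le x^{1/3}$ we have $w(x)/w(s)=1+O(|s-x|x^{-1/3})$. The other values of $s$ contribute negligibly to convolutions with $W$ or $H$, by Gaussian decay and $w^*=w$. Hence
$$W*\alpha=h+O(x^{-1/3}),\qquad H*\alpha=h\,(H*A)/w+O(x^{-1/3}).$$
The result follows from Lemma B.2. □

**Proposition 3.6 (Tail Bound).** *Under (**S**), $\int(1+|\theta|)^{d-4}\,d\pi=\infty$. In particular, (**S**) cannot hold for $d=3,4$.*

*Proof. Step 1: the test prior.* Define
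$$f_0(s):=\frac{s^{1-c}}{n-1},\qquad f_\xi(s):=s^{-\beta}\int_1^su^{\beta-c}a_\xi(u)\,du\quad(\xi\in\mathcal Z).$$
These functions solve
$$f_0'-\frac csf_0=s^{-c}-\frac\beta sf_0,\qquad f_\xi'=s^{-c}a_\xi-\frac\beta sf_\xi.\tag{3.14}$$
Since $\beta-c+1=n-1+c$, (3.11) gives, uniformly in $u$,
$$\sum_{\xi\in\mathcal Z_0}f_\xi(s)e^{i\xi u}\ge s^{1-c}\Big(\frac1{n-1}-\frac{1+o(1)}{n-1+c}\Big).$$
The right side is positive for $s\ge R_0$, say. We may evaluate the left side at $u=s$, or first convolve it in $u$ with $H/h\ge0$. This shows that, on $[R_0,\infty)$,
$$N(s):=\sum_{\xi\in\mathcal Z_0}f_\xi(s)e^{i\xi s}\ge0,\qquad Y(s):=\sum_{\xi\in\mathcal Z_0}\kappa_\xi f_\xi(s)e^{i\xi s}\ge0.$$

Enlarge $R_0\ge2$ so that $|g|\le1$ beyond it. For large $T$, choose a smooth $\zeta\ge0$ supported in $[R_0,2T]$, equal to $1$ on $[2R_0,T]$, and with $|\zeta^{(i)}(s)|\le Cs^{-i}$ for $i\le2$. Constants below do not depend on $T$. Integrating $r(\delta,se)\le m$ against $s^c\zeta(s)N(s)\,ds$ gives
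$$\int_0^\infty\mathcal E(x)\,dx\le0,\qquad\mathcal E(x):=x^c\int\{\mathsf k(x,s,g(x))-\mathsf k(x,s,0)\}\zeta(s)N(s)\,ds.\tag{3.15}$$

*Step 2: evaluation of (3.15).* Each function $f=\zeta f_\xi$ satisfies $f=O(s^{1-c})$, $f'=O(s^{-c})$, and $f''=O(s^{-c-1/3})$. For $\xi\in\mathcal Z_0$ we have $\widehat K(\xi)=-i\xi\widehat W(\xi)=0$, and hence $\widehat{yK}(\xi)=h\kappa_\xi$. Taylor's formula gives
$$\begin{aligned}K*(fe^{i\xi\cdot})(x)&=-h\kappa_\xi f'(x)e^{i\xi x}+O(x^{-c-1/3}),\\W*(fe^{i\xi\cdot})(x)&=h\mathbf 1_{\{\xi=0\}}f(x)+O(x^{-c}),\\H*(fe^{i\xi\cdot})(x)&=h\kappa_\xi f(x)e^{i\xi x}+O(x^{-c}).\end{aligned}$$
Integrate (3.10) in $v$ from $0$ to $g(x)$ and use (3.14). On $[2R_0,T]$ we obtain
$$\frac{\mathcal E(x)}h=-gS+x^cY\Big(\frac{\beta g}x+\frac{g^2}2\Big)+O\big(|g|x^{-1/3}+g^2+x|g|^3\big).$$
The error is integrable at infinity by (3.9). On $[T,3T]$, the same expansions give $\mathcal E=O(|g|+xg^2)$, whose integral is $O(1)$ by (3.9). The ranges $x\le2R_0$ and $x\ge3T$ contribute $O(1)$ by Gaussian decay.

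As $Y\ge0$ and $\beta g/x+g^2/2\ge-\beta^2/(2x^2)$, (3.15) yields
$$\int_{2R_0}^TgS\ge-\frac{\beta^2}2\int_{2R_0}^Tx^{c-2}Y\,dx-C\ge-\beta\log T-C.$$
In the last step, $f_0$ contributes $\log T/(n-1)+O(1)$ to the integral. The oscillating terms contribute $O(1)$ after an integration by parts.

*Step 3: conclusion.* The error in (3.12) is also integrable by (3.9). Hence $w(T)\ge C^{-1}T^{c-\beta}$ for large $T$. Since $d-4+2c-\beta=-1$,
$$\int_{[1,\infty)}s^{d-4}\,d\Pi=\int s^{d-4+c}\,dA\ge C^{-1}\int_1^\infty x^{d-4+c}w(x)\,dx=\infty.\qquad\square$$

## 4 Applications: maximin priors in the multivariate normal mean problem

### 4.1 The critical dimension and the critical level

**Proposition 4.1 (Existence Dichotomy).** *Let $\ell$ satisfy (**L**).*

1. *Suppose that $d\le2$, or that $d\in\{3,4\}$, $\ell$ is an $L^p$ loss, and $\pi_0$ is spherically symmetric. Then a maximin prior over $\Gamma(\varepsilon)$ exists for every $\varepsilon\in(0,1]$.*
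2. *Suppose that $d\ge5$ and that $\pi_0$ has a finite moment of some order larger than $2$. Then there is $\varepsilon_c\in(0,1]$ such that a maximin prior over $\Gamma(\varepsilon)$ exists if and only if $\varepsilon\ge\varepsilon_c$. For $\varepsilon\le\varepsilon_c$,*
$$V(\varepsilon)=m-\frac\varepsilon{\varepsilon_c}\big(m-V(\varepsilon_c)\big).$$
*If $\pi_0$ has compact support, then $\varepsilon_c<1$.*

*Proof.* 1. Suppose that $t\notin\mathcal T$. Then a $t$-optimal $\mu$ has mass less than $t$. For $d\in\{3,4\}$, we replace $\mu$ by its average over the orthogonal group, which preserves its mass and does not increase $J(\pi_0+\mu)$. By Lemma 2.2, $\pi_0+\mu$ has a minimax Bayes rule. This contradicts Corollary 3.2 or Proposition 3.6.

2. Choose $k\in(2,d-2)$ such that $\pi_0$ has a finite $k$-th moment. By Lemma 2.2 and Proposition 3.3,
$$\int(1+|\theta|)^{k-2}\,d\mu\le C\quad\text{for all }t\ge m/\lambda_0\text{ and all }t\text{-optimal }\mu.\tag{4.1}$$
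Thus $t_c:=\sup\mathcal T$ is finite. Fix $t>\max(t_c,m/\lambda_0)$ and a $t$-optimal $\mu$. Then $\|\mu\|\le t_c$ by Proposition 2.3, and $F$ is constant on $[\|\mu\|,\infty)$ by Lemma 2.2.

We show that $t_c\in\mathcal T$. This is clear if $\|\mu\|=t_c$. Otherwise, take $t_i\in(\|\mu\|,t_c)$ increasing to $t_c$, and $t_i$-optimal measures $\mu_i$ of mass $t_i$. These are $t$-optimal, hence tight by (4.1). A weak limit point has mass $t_c$ and is $t$-optimal by lower semi-continuity. So $\mathcal T=[0,t_c]$. With $\varepsilon_c:=1/(1+t_c)$, the existence criterion and the formula for $V$ follow from Lemma 2.1.

If $\pi_0$ has compact support, its Bayes rules are essentially bounded and have unbounded risk. By Lemma 2.2, $\mu\ne0$, and so $t_c>0$. □

**Corollary 4.2 (Maximin Sparse Priors).** *Let $\pi_0=\mathfrak d_0$ and $\ell(z)=|z|^p$ with $p\in[1,+\infty)$. A maximin prior exists for every $\varepsilon\in(0,1]$ if and only if $d\le4$. For $d\ge5$, one exists if and only if $\varepsilon\ge\varepsilon_c$, where $0<\varepsilon_c<1$. Every maximin prior over $\Gamma(\varepsilon_c)$ has a finite moment of order $u>0$ if and only if $u<d-4$.*

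*Proof.* Only the last claim remains. Such a prior is $\varepsilon_c(\mathfrak d_0+\mu)$, where $\mu$ is $t$-optimal for all $t\ge t_c$. The bound (4.1) holds for every $k\in(2,d-2)$, which gives the moments of order below $d-4$. The spherical average of $\mathfrak d_0+\mu$ has the same absolute moments and satisfies (**S**) by Lemma 2.2. Proposition 3.6 shows that the moment of order $d-4$ is infinite. □

*Remark 4.1.* For $\varepsilon<\varepsilon_c$, every vague limit point of a maximizing sequence has the form $\varepsilon(\pi_0+\mu)$ with $\mu$ optimal. Its mass is therefore at most $\varepsilon/\varepsilon_c$. Hence every maximizing sequence sends mass at least $1-\varepsilon/\varepsilon_c$ to infinity.

*Remark 4.2.* Spherical symmetry is used for existence only when $d\in\{3,4\}$. In these two dimensions, we do not treat other losses or non-symmetric base priors.

### 4.2 The critical level in high dimension

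**Proposition 4.3.** *Let $\pi_0=\mathfrak d_0$ and $\ell(z)=|z|^2$. As $d\to\infty$, $1-\varepsilon_c=(2/e)^{d/2+o(d)}$.*

*Proof.* Since $1-\varepsilon_c=t_c/(1+t_c)$, it suffices to estimate $t_c$. By Cramér's theorem, for $u>1$,
$$P(u):=\mathbb P(|Z|^2>ud)=\exp\{-\tfrac d2(u-1-\log u)+o(d)\}.$$
The rate is unchanged if a fixed power of $|Z|$ is inserted in the expectation. Fix $\eta\in(0,1)$ and let $d\ge7$. Let $\mu$ be a spherically symmetric $t_c$-optimal measure of mass $t_c$, and let $\delta$ be the Bayes rule of $\pi=\mathfrak d_0+\mu$. Then $r(\delta,\cdot)\le d$ with equality $\mu$-a.e., and $\pi$ has a finite second moment by Corollary 4.2.

By Lemma 3.4, $\delta(xe)=\tau(x)e$ with $\tau\ge0$ non-decreasing. At $|\theta|=s$, the events $|X-\theta|\le2\sqrt d$ and $|\delta(X)-\theta|\le2\sqrt d$ each have probability at least $3/4$. So some radius $x'$ satisfies $|x'-s|\le2\sqrt d$ and $|\tau(x')-s|\le2\sqrt d$. Taking $s=x\pm2\sqrt d$ whenever this is non-negative, monotonicity gives $|\tau(x)-x|\le4\sqrt d$. With $X=\theta+Z$, we get
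$$|\delta(X)-\theta|\le|Z|+4\sqrt d.\tag{4.2}$$

*Lower bound.* Suppose that $\tau(\sqrt{(2+\eta)d})\le1$. At $|\theta|^2=(1+\eta/2)d$, the ratio $|X|^2/d$ tends to $2+\eta/2$ in probability. So $r(\delta,\theta)\ge(1-o(1))(|\theta|-1)^2$, which exceeds $d$ for large $d$. This contradiction shows that $r(\delta,0)\ge P(2+\eta)$ for large $d$.

The rule $\delta_1(X)=X\mathbf 1_{\{|X|^2>4d\}}$ has risk at most $9d$, and its risk at $0$ is $P(4)e^{o(d)}$. Since $B(\delta,\pi)\le B(\delta_1,\pi)$,
$$P(2+\eta)\le P(4)e^{o(d)}+9d\,t_c.$$

*Upper bound.* Let $Q$ be as in the proof of Proposition 3.3, with $x\in\mathbb R^d$ again. Expand $|\theta|^2=|x-z|^2$ and integrate by parts using (3.5). This gives
$$\int|\theta|^2\,dQ=\int|x|^2b(x)\,dx+\int(|z|^2-2d)\,dQ.$$
Put $q:=(2-\eta)d$ and $v(x):=-\min(1,q/|x|^2)\,x$. From $b(x)\le L(x,x+v(x))$ we obtain $\int\Xi\,d\pi\ge0$, where
$$\Xi(\theta):=\mathbb E\big[|X|^2|Z+v(X)|^2\big]+\mathbb E\big[(|Z|^2-2d)|\delta(X)-\theta|^2\big]-|\theta|^2r(\delta,\theta).$$
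A direct computation gives $2\operatorname{div}(|x|^2v)+|x|^2|v|^2\le-\eta d\min(q,|x|^2)$. Also, $|X|$ is stochastically larger than $|Z|$. By Gaussian integration by parts, the first term of $\Xi$ is therefore at most
$$d|\theta|^2+d(d+2)-(\eta-o(1))d^2,$$
uniformly in $\theta$. Where $r(\delta,\theta)=d$, the second term is $-d^2+O(d^{3/2})$ by (4.2) and the Cauchy–Schwarz inequality. Thus $\Xi\le-\eta d^2/2$ holds $\mu$-a.e. for large $d$, and
$$\frac{\eta d^2}2\,t_c\le\Xi(0)\le\mathbb E\big[|Z|^4;|Z|^2>q\big]+\mathbb E\big[|Z|^2(|Z|+4\sqrt d)^2;|Z|^2>2d\big]\le P(2-\eta)e^{o(d)}.$$
Letting $\eta\to0$ in the two bounds gives $t_c=P(2)e^{o(d)}=(2/e)^{d/2+o(d)}$. □

# Appendices

## Appendix A Definitions and notations

Measures are positive Borel measures. The total mass of $\pi$ is $\|\pi\|$, and $\mathcal M_1(\mathbb R^d)$ is the set of probability measures. On sets of bounded mass, vague convergence is convergence against $C_0(\mathbb R^d)$. Spherical symmetry means invariance under the orthogonal group.

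A rule is a measurable map $\delta:\mathbb R^d\to\mathbb R^d$. Its risk is $r(\delta,\theta):=\mathbb E\ell(\delta(\theta+Z)-\theta)$ and its average risk is $B(\delta,\pi):=\int r(\delta,\cdot)\,d\pi$. The Bayes risk is $B(\pi):=\inf_\delta B(\delta,\pi)$. A rule is minimax if $r(\delta,\cdot)\le m$.

The Fourier transform is $\hat f(\xi):=\int e^{-i\xi\cdot y}f(y)\,dy$. A function is band-limited if it is a Schwartz function whose transform has compact support. The letter $C$ denotes a positive constant that may change from line to line.

## Appendix B The radial kernels: expansion and inversion

We use the notations of Section 3.3, with $d\ge3$ and $p\ge1$.

**Lemma B.1.** *The function $\Lambda''$ is locally Lipschitz with polynomially bounded derivative, and (3.10) holds.*

*Proof.* The density of $U$ is at most $Cu$, so $\Lambda$ is $C^2$ by dominated convergence. For $y\neq0$, we have $|\Lambda'''(y)|\le C|y|\,\mathbb E(y^2+U^2)^{p/2-2}$. This grows at most polynomially, and it is bounded near $0$ because $|y|\int_0^\infty u(y^2+u^2)^{-3/2}\,du=1$.

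Let $W_d$ be the radial function on $\mathbb R^d$ that vanishes at infinity and satisfies $\nabla W_d=-\phi\nabla\ell$. Then $W(y)=\int_{\mathbb R^n}W_d(y,z')\,dz'$, and
$$\phi_1(y)\big(p\Lambda(y)-y\Lambda'(y)\big)=-\int_{\mathbb R^n}z'\cdot\nabla_{z'}W_d(y,z')\,dz'=nW(y).\tag{B.1}$$

In the definition of $\mathsf k$, the substitution $u=\sqrt{xs}\,|e-e'|$ gives
$$\mathsf k(x,s,v)=\phi_1(y)\,\mathbb E\big[\big((y+v)^2+\sigma^2U^2\big)^{p/2}\psi\big],$$
where $\sigma^2:=1+v/x$ and $\psi:=(1-U^2/(4xs))^{(n-2)/2}\mathbf 1_{\{U^2<4xs\}}$. For $s\ge1$, we have $|\psi-1|\le CU^2/(xs)\le CU^2(1+|y|)/x^2$. Replacing $\psi$ by $1$ thus changes $\partial_v\mathsf k$ by $O(x^{-2}e^{-y^2/4})$.

The expectation then becomes $\sigma^p\Lambda(\bar y)$ with $\bar y=(y+v)/\sigma$. Its derivative in $v$ is
$$\sigma^{p-1}\Lambda'(\bar y)+\frac{\sigma^{p-2}}{2x}\big(p\Lambda(\bar y)-\bar y\Lambda'(\bar y)\big)=\Lambda'(y)+v\Lambda''(y)+\frac{p\Lambda(y)-y\Lambda'(y)}{2x}+O\big((v^2+|v|/x)(1+|y|)^C\big).$$
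Multiply by $\phi_1(y)$ and use (B.1). □

**Lemma B.2.** *The set $\mathcal Z$ is finite. Let $\alpha$ be a measure on $\mathbb R$ with $\sup_u\alpha([u,u+1])<\infty$ and $W*\alpha(x)=h+O(x^{-1/3})$ as $x\to\infty$. Then there are $\eta\in(0,1/3]$ and bounded $C^1$ functions $a_\xi=\overline{a_{-\xi}}$ satisfying (3.11) and*
$$H*\alpha(x)=h+\sum_{\xi\in\mathcal Z}\widehat H(\xi)a_\xi(x)e^{i\xi x}+O(x^{-\eta}).$$

*Proof. Step 1: the zeros of $\widehat W$.* The function $W$ is even. By independence of $|Z|$ and $Z/|Z|$,
$$\int y^{2k}W(y)\,dy=\frac{p\,\mathbb E[Z_1^{2k+2}|Z|^{p-2}]}{2k+1}=h\,(2k-1)!!\,\frac{(\mathsf a)_k}{(\mathsf b)_k},\qquad\mathsf a=\frac{p+d}2,\quad\mathsf b=\frac d2+1,$$
where $(\cdot)_k$ is the rising factorial. Hence $\widehat W(\xi)=h\,{}_1F_1(\mathsf a;\mathsf b;-\xi^2/2)$. We use the following facts from Chapter 13 of Olver, Lozier, Boisvert, and Clark (2010).

- If $\mathsf b-\mathsf a$ is a non-positive integer, ${}_1F_1(\mathsf a;\mathsf b;-u)$ is $e^{-u}$ times a non-zero polynomial. Otherwise, it is asymptotic to $u^{-\mathsf a}\,\Gamma(\mathsf b)/\Gamma(\mathsf b-\mathsf a)$ as $u\to\infty$, with $\Gamma$ the Gamma function.
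- The derivative of ${}_1F_1(\mathsf a;\mathsf b;\cdot)$ is $(\mathsf a/\mathsf b)\,{}_1F_1(\mathsf a+1;\mathsf b+1;\cdot)$.
- The function solves a second-order linear differential equation that is regular away from $0$.

It follows that $\widehat W$ has finitely many real zeros, all simple, and that each ratio $\widehat W^{(i)}/\widehat W$ grows at most polynomially at infinity. Since $\widehat H=(1+\xi^2)\widehat W+\xi\widehat W'$, the same is true of $\widehat H/\widehat W$ and its derivatives.

*Step 2: the amplitudes.* For $\xi\in\mathcal Z$, choose band-limited functions $E_\xi=\overline{E_{-\xi}}$ with $\widehat E_\xi(\xi')=\mathbf 1_{\{\xi'=\xi\}}$ for $\xi'\in\mathcal Z_0$. Put $a_\xi(x):=e^{-i\xi x}(E_\xi*\alpha)(x)$. These functions are bounded and smooth.

Suppose that $E$ is a Schwartz function for which
$$\widehat G:=\Big(\widehat E-\sum_{\xi\in\mathcal Z}\widehat E(\xi)\widehat E_\xi\Big)\Big/\widehat W$$
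defines a Schwartz function $G$. As the zeros are simple, this holds for every band-limited $E$. The function $W*\alpha$ is bounded, so the hypothesis gives $|W*\alpha(x-y)-h|\le C(1+|y|)x^{-1/3}$ for $x\ge1$ and all $y$. Convolving with $G$ yields
$$E*\alpha(x)=\widehat E(0)+\sum_{\xi\in\mathcal Z}\widehat E(\xi)a_\xi(x)e^{i\xi x}+O\Big(x^{-1/3}\int(1+|y|)|G(y)|\,dy\Big).\tag{B.2}$$
The transform of $E=E_\xi'-i\xi E_\xi$ vanishes on $\mathcal Z_0$, so (B.2) gives $a_\xi'=O(x^{-1/3})$.

*Step 3: positivity.* Any sequence tending to infinity has a subsequence $x_k$ along which
$$1+\sum_{\xi\in\mathcal Z}a_\xi(x_k)e^{i\xi(x_k+u)}$$
converges, uniformly in $u$, to a trigonometric polynomial $P(u)$. By (B.2), $\int E(y)P(-y)\,dy\ge0$ for every band-limited $E\ge0$. Such functions approximate every Dirac measure, so $P\ge0$. This proves the second part of (3.11).

*Step 4: the kernel $H$.* Let $E$ be the convolution of $H$ with the $N(0,\tau^2)$ density, where $0<\tau\le1$. By Step 1, $G$ is a Schwartz function and
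$$\int(1+|y|)|G(y)|\,dy\le C\big(\|\widehat G\|_1+\|\widehat G'''\|_1\big)\le C\tau^{-N_0}$$
for some $N_0\ge0$ independent of $\tau$. By Lemma B.1, $H*\alpha$ is Lipschitz, so $|E*\alpha-H*\alpha|\le C\tau$. Also, $\widehat E(\xi)=\widehat H(\xi)+O(\tau)$ on $\mathcal Z_0$. Taking $\tau=x^{-\eta}$ with $\eta=1/(3N_0+3)$ in (B.2) completes the proof. □
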